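\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\title{A Short Convergence Proof for Extremum Seeking\\ with Vanishing Input Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdelgalil and Taha designed an extremum seeking law that converges to the minimizer of a cost function without using the minimum value. Their theorem applies to sufficiently fast dithers and to initial states in a bounded subset of the strict epigraph. We give a short, self-contained proof. It compares the state at a first exit time with the state one dither period earlier, and it needs a single integration by parts. We assume that the cost is $C^2$ and obeys a two-sided power-type gradient inequality, that the initial sublevel set is compact in the interior of the domain, and that one design constant is large enough. These conditions weaken those of the original proof. An example shows that the last one cannot be dropped from the invariance statement.
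\end{abstract}

\section{Introduction}
An extremum seeking controller minimizes a cost function using only measurements of its values. In the Lie bracket approach \cite{Durr2013}, fast sinusoidal inputs make the state follow a gradient flow on average. The state usually keeps oscillating near the minimizer. The vector fields of \cite{Grushkovskaya2017,Suttner2017} remove this oscillation when the minimum value is known. Abdelgalil and Taha \cite{AT} replaced the minimum value by a decreasing upper bound on the cost, generated as in \cite{Suttner2019}, and proved convergence at a fixed frequency. Later work treats a different attenuation mechanism \cite{Pokhrel} and global practical stability \cite{AP}. We know of no other proof of the theorem in \cite{AT}.

The proof in \cite{AT} confines the state to a region defined by three constraint functions. Each of them is expanded to second order along solutions. This leaves five families of remainders, with Lie derivatives up to order three. The main work is to bound these uniformly near the limit point, where the third constraint and the derivatives of the vector fields are singular. In \cite[Lemma A.3]{AT} one representative term is estimated, and the rest are left to the same procedure.

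In this note we prove the theorem without expanding the singular constraint. That constraint increases with the cost and decreases with the gap between the upper bound and the cost. It is therefore enough to know two signs. If the state reached the singular constraint for a first time, then one period earlier the cost would have been larger and the gap smaller, so the constraint would already have been violated. Both signs follow from one estimate: over a period, the state makes an approximate gradient step. Since we look backward from the first exit, the bounds needed for this estimate hold automatically, and there is no induction over periods. The argument uses neither third derivatives of the cost nor the Hessian inequalities assumed in \cite{AT}, and it also gives a convergence rate.

The controller, the region, and the use of the third constraint to compare the gradient with the gap are due to \cite{AT}. Integrating the dithers by parts is standard \cite{Durr2013,Liu1997}. Treating one period as a perturbed gradient step is the method of \cite{Grushkovskaya2017}, where Volterra series are used. Testing a Lyapunov function only at separated times appears in \cite{Aeyels1998}, and backward integration over a period underlies the time-delay approach to averaging \cite{Fridman2020,Zhu2022}. What we add is the monotonicity argument that lets these tools replace the remainder analysis.

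\section{Main Theorem}
\textbf{Notations}: Vectors are columns and are printed in bold. The Euclidean norm is $\lVert\cdot\rVert$, the identity matrix is $\mathbf{I}$, and $D^\circ$ is the interior of a set $D$. We keep the symbols of \cite{AT} where possible.

Let $D\subset\mathbb{R}^n$ be bounded, and let $J:D\to\mathbb{R}$ be the cost.

\begin{assum}\label{A1}
The function $J$ is $C^2$ on $D^\circ$ and attains its minimum $J^*$ at exactly one point $\bm{x}^*$. There are constants $\kappa_1,\kappa_2>0$ and $m\geq1$ such that, with $\tilde J=J-J^*$ and $p=2-\frac1m$,
\[
\kappa_1\tilde J(\bm{x})^p\leq\lVert\nabla J(\bm{x})\rVert^2\leq\kappa_2\tilde J(\bm{x})^p,\qquad \bm{x}\in D^\circ .
\]
\end{assum}

The state is $\bm{\theta}=(\bm{x},z)\in D\times\mathbb{R}$, and we call $y=z-J(\bm{x})$ the \emph{gap}. Fix positive constants $J_0,y_0,z_0,\epsilon$. On the strict epigraph $\mathrm{epi}_S(J)=\{\bm{\theta}\mid y>0\}$, set
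\[
g_1=\tilde J(\bm{x})-J_0,\qquad g_2=z-J^*-z_0,\qquad g_3=\frac{\tanh(\tilde J(\bm{x})^p)}{y}-y_0,
\]
and let
\[
\Delta_a=\{\bm{\theta}\in\mathrm{epi}_S(J)\mid g_i(\bm{\theta})\leq a,\ i=1,2,3\},\qquad a\in\{0,\epsilon\}.
\]
The extremum seeking system of \cite{AT} is
\begin{equation}\label{sys}
\dot{\bm{x}}=F_1(y)\,\bm{u}_1(t)+F_2(y)\,\bm{u}_2(t),\qquad \dot z=-y,
\end{equation}
where
\begin{equation}\label{vecs}
F_1(y)=\sqrt y\,\sin(\log y),\qquad F_2(y)=\sqrt y\,\cos(\log y),
\end{equation}
and the $j$th components of the dithers $\bm{u}_1,\bm{u}_2$ are
\begin{equation}\label{dithers}
u_{j,1}(t)=2\sqrt{\pi\omega_j\omega}\,\sin(2\pi\omega_j\omega t),\qquad
u_{j,2}(t)=2\sqrt{\pi\omega_j\omega}\,\cos(2\pi\omega_j\omega t).
\end{equation}

\begin{thm}\label{main}
Let Assumption \ref{A1} hold, let $\omega_1,\dots,\omega_n$ be distinct positive integers, and suppose that
\begin{itemize}
\item[\textup{(C1)}] $\mathcal{L}=\{\bm{x}\in D\mid\tilde J(\bm{x})\leq J_0\}$ is a compact subset of $D^\circ$,
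\item[\textup{(C2)}] $\kappa_1(y_0+\epsilon)>1$.
\end{itemize}
Then there is $\omega^*\in(0,\infty)$ such that, for all $\omega>\omega^*$ and all $\bm{\theta}(0)\in\Delta_0$, the solution of \eqref{sys}--\eqref{dithers} exists on $[0,\infty)$ and satisfies
\begin{enumerate}
\item[\textup{(1)}] $\bm{\theta}(t)\in\Delta_\epsilon$ for all $t\geq0$,
\item[\textup{(2)}] $\bm{\theta}(t)\to(\bm{x}^*,J^*)$ as $t\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{appB}, which relies only on the two lemmas proved in Appendix \ref{appA}.
\end{proof}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 2.2]{AT}, whose conditions on the constants are stated at the start of its proof \cite[Appendix B]{AT}. There the $J_0$-sublevel set must lie in $D$. We read this as (C1), so that the state has room to oscillate where $J$ is defined. The other conditions there are $2\kappa_1y_0>1+\sqrt{1+8\kappa_1\epsilon}$, which implies (C2), and $z_0>J_0+y_0$, which we do not need. Assumption \ref{A1} omits the $C^3$ regularity and both Hessian inequalities of \cite{AT}.
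\end{rem}

\begin{rem}
The proof shows that $\dot z\leq-c\,(z-J^*)^p$, with $c>0$ independent of $\omega>\omega^*$ and of $\bm{\theta}(0)\in\Delta_0$. So, under the hypotheses of the theorem, $z-J^*=\tilde J(\bm{x})+y$ is at most $z_0e^{-ct}$ if $m=1$, and at most $(c(p-1)t)^{-m/(m-1)}$ if $m>1$. The input $\dot{\bm{x}}$ tends to zero, since its amplitude is proportional to $\sqrt{\omega y}$.
\end{rem}

\section{Analytical Example}
The following example, which is not used in the proof, shows that conclusion (1) requires a condition such as (C2).

\begin{exmp}
Take $n=1$ and $J(x)=\kappa x^2/4$ with $0<\kappa<1$, on a bounded open interval large enough for (C1). Assumption \ref{A1} and the stronger assumption of \cite{AT} hold with $m=1$ and $\kappa_1=\kappa_2=\kappa$. The Lie bracket system of \eqref{sys} is $\dot x=-J'(x)$, $\dot z=-y$. Start it at a point of $\Delta_0$ with $x\neq0$. Then
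\[
\frac{dJ}{dt}=-\kappa J,\qquad \frac{d}{dt}\,\frac yJ=\kappa-(1-\kappa)\frac yJ .
\]
Hence $y$ stays positive and $g_3+y_0\to(1-\kappa)/\kappa$. If $\kappa(y_0+\epsilon)<1-\kappa$, then $g_3>\epsilon$ at some finite time $t_1$. The vector fields are smooth near this arc. By the averaging theorem \cite{Durr2013,Liu1997}, the solutions of \eqref{sys} with the same initial state converge to it uniformly on $[0,t_1]$ as $\omega\to\infty$. Thus conclusion (1) fails for all large $\omega$.
\end{exmp}

\begin{rem}
Since $\kappa$ may be arbitrarily small, the number $1$ in (C2) cannot be replaced by a smaller universal constant. Conclusion (2) alone holds without (C2), because increasing $y_0$ only enlarges $\Delta_0$.
\end{rem}

\section{Conclusion and Future Work}
We derived the theorem of Abdelgalil and Taha from a one-period estimate and the monotonicity of the constraints. The argument covers static $C^2$ costs under Assumption \ref{A1}, (C1) and (C2). It would be of interest to adapt it to plants with drift and to time-varying costs, which are explored numerically in \cite{AT}.

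\begin{appendices}
\section{Preliminary Results}\label{appA}
We work under the hypotheses of Theorem \ref{main}. Subtracting $J^*$ from both $J$ and $z$, we may assume $J^*=0$. By (C1), the set $\mathcal{L}$ has a compact neighborhood $N\subset D^\circ$. Since $J>J_0$ on the compact set $\partial N$, we can fix $\delta\in(0,\epsilon]$ with
\begin{equation}\label{wall}
J>J_0+\delta\quad\text{on }\partial N.
\end{equation}
Let $\Sigma=\{\bm{\theta}\in\Delta_\epsilon\mid\bm{x}\in N\}$. We take $\omega\geq1$ and write $T=1/\omega$, a common period of the dithers. The notation $A=O(B)$ means $\lVert A\rVert\leq CB$ for a constant $C$ that is \emph{independent of $\omega$, of time, and of the solution}.

We use two elementary facts. First, differentiating \eqref{vecs} gives
\begin{equation}\label{F}
F_s^{(k)}(y)=O(y^{\frac12-k})\quad(k=0,1,2),\qquad F_1'F_2-F_2'F_1=1 .
\end{equation}
Second,
\begin{equation}\label{taylor}
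J(\bm{b})-J(\bm{a})=\nabla J(\bm{a})^\top(\bm{b}-\bm{a})+O(\lVert\bm{b}-\bm{a}\rVert^2),\qquad\bm{a},\bm{b}\in N.
\end{equation}
This is Taylor's formula when $\lVert\bm{b}-\bm{a}\rVert\leq\frac12\operatorname{dist}(N,\partial D)$. Otherwise it holds because $J$ and $\nabla J$ are bounded on $N$.

\begin{lem}\label{lem1}
While a solution of \eqref{sys} lies in $\Sigma$,
\[
z^p=O(y),\quad\nabla J=O(\sqrt y),\quad\dot{\bm{x}}=O(\sqrt{\omega y}),\quad\dot y=O(\sqrt\omega\,y),\quad\dot g_1,\dot g_3=O(\sqrt\omega).
\]
\end{lem}
\begin{proof}
On $\Sigma$, both $J$ and $y$ are bounded, and $\tanh(J^p)\leq(y_0+\epsilon)y$. Hence $J^p=O(\tanh(J^p))=O(y)$. As $1\leq p<2$, we get $z^p\leq2(J^p+y^p)=O(y)$, and Assumption \ref{A1} gives $\nabla J=O(\sqrt y)$. The bound on $\dot{\bm{x}}$ is read off from \eqref{sys}--\eqref{dithers}. So $\dot g_1=\nabla J^\top\dot{\bm{x}}$ and $\dot y=-y-\dot g_1$ are both $O(\sqrt\omega\,y)$. Finally,
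\[
\dot g_3=pJ^{p-1}\operatorname{sech}^2(J^p)\,\frac{\dot g_1}{y}-(g_3+y_0)\,\frac{\dot y}{y}=O(\sqrt\omega).\qedhere
\]
\end{proof}

\begin{lem}\label{lem2}
Let a solution of \eqref{sys} lie in $\Sigma$ on $[t-T,t]$, and put $\rho=\lVert\nabla J(\bm{x}(t))\rVert^2/y(t)$. Then
\begin{align}
J(\bm{x}(t-T))-J(\bm{x}(t))&=Ty(t)\big(\rho+O(\sqrt T)\big),\label{dJ}\\
y(t)-y(t-T)&=Ty(t)\big(\rho-1+O(\sqrt T)\big).\label{dy}
\end{align}
\end{lem}
\begin{proof}
Write $\bar y=y(t)$. Integrals without limits are over $[t-T,t]$, and $r,s\in\{1,2\}$. By Lemma \ref{lem1}, $\log y$ varies by $O(\sqrt T)$ on this interval, so
\begin{equation}\label{slow}
y(\tau)=\bar y\,\big(1+O(\sqrt T)\big),\qquad\tau\in[t-T,t].
\end{equation}
The primitive $\bm{U}_r(\tau)=\int_t^\tau\bm{u}_r$ is $O(\sqrt T)$ and vanishes at both endpoints. Since the $\omega_j$ are distinct positive integers, orthogonality of sines and cosines gives
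\begin{equation}\label{orth}
\int\bm{U}_r\bm{u}_s^\top\,d\tau=(r-s)\,T\,\mathbf{I}.
\end{equation}
Integrate the equation for $\bm{x}$ by parts and substitute $-\dot y=y+\sum_sF_s(y)\,\bm{u}_s^\top\nabla J$. With $\bm{a}_{rs}=F_r'(y)F_s(y)\nabla J(\bm{x})$, this gives
\[
\bm{x}(t)-\bm{x}(t-T)=-\sum_r\int F_r'(y)\,\dot y\,\bm{U}_r\,d\tau
=\sum_r\int yF_r'(y)\,\bm{U}_r\,d\tau+\sum_{r,s}\int\bm{U}_r\bm{u}_s^\top\bm{a}_{rs}\,d\tau .
\]
The first sum on the right is $O(T^{3/2}\sqrt{\bar y})$. For the second, \eqref{F}, Lemma \ref{lem1} and the boundedness of $\nabla^2J$ on $N$ show that
\[
\dot{\bm{a}}_{rs}=(F_r'F_s)'\,\dot y\,\nabla J+F_r'F_s\,\nabla^2J\,\dot{\bm{x}}
=O\big(y^{-1}\cdot\sqrt\omega\,y\cdot\sqrt y\big)+O(\sqrt{\omega y})=O(\sqrt{\omega\bar y}).
\]
Thus $\bm{a}_{rs}(\tau)=\bm{a}_{rs}(t)+O(\sqrt{T\bar y})$. As $\bm{U}_r\bm{u}_s^\top=O(1)$, replacing $\bm{a}_{rs}(\tau)$ by $\bm{a}_{rs}(t)$ changes the second sum by $O(T^{3/2}\sqrt{\bar y})$. By \eqref{orth} and \eqref{F}, that sum then becomes $T(\bm{a}_{21}(t)-\bm{a}_{12}(t))=-T\nabla J(\bm{x}(t))$. Therefore
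\[
\bm{x}(t-T)-\bm{x}(t)=T\,\nabla J(\bm{x}(t))+O(T^{3/2}\sqrt{\bar y}).
\]
Since $\nabla J(\bm{x}(t))=O(\sqrt{\bar y})$, inserting this in \eqref{taylor} with $\bm{a}=\bm{x}(t)$ gives \eqref{dJ}. By \eqref{slow},
\[
z(t)-z(t-T)=-\int y\,d\tau=-T\bar y\,\big(1+O(\sqrt T)\big),
\]
and adding this to \eqref{dJ} gives \eqref{dy}.
\end{proof}

\section{Proof of Main Theorem}\label{appB}
\begin{proof}
Let $C>0$ bound all the implied constants in the statements of Lemmas \ref{lem1} and \ref{lem2}. Set
\[
\mu=\min\Big\{\delta,\ \frac{\kappa_1J_0^p}{z_0},\ \kappa_1(y_0+\epsilon)-1\Big\}>0,\qquad
\omega^*=\max\Big\{1,\frac{C^2}{\mu^2}\Big\}.
\]
Let $\omega>\omega^*$, so that $C\sqrt T<\mu$, and let $\bm{\theta}(0)\in\Delta_0$. The right side of \eqref{sys} is $C^1$ on the open set $\Omega=\{\bm{\theta}\mid\bm{x}\in D^\circ,\ y>0\}$, so there is a unique maximal solution $\bm{\theta}:[0,t_e)\to\Omega$. Since $z$ decreases, $y\leq z\leq z_0$, and so $g_2\leq0$ throughout.

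\emph{Invariance.} Suppose that there is a first time $t\in(0,t_e)$ at which $g_1=\delta$ or $g_3=\epsilon$. By \eqref{wall}, $\bm{x}$ does not meet $\partial N$ on $[0,t]$, so the solution lies in $\Sigma$ on this interval. One of $g_1,g_3$ has risen by at least $\delta$, at speed at most $C\sqrt\omega$. Hence $t\geq\delta\sqrt T/C>T$, and Lemma \ref{lem2} applies on $[t-T,t]$.
\begin{itemize}
\item If $g_1=\delta$ at time $t$, then $\rho\geq\kappa_1J_0^p/z_0>C\sqrt T$. By \eqref{dJ}, the cost was larger at time $t-T$, so $g_1>\delta$ at that time.
\item If $g_3=\epsilon$ at time $t$, then
\[
\rho\geq\frac{\kappa_1J^p}{y}\geq\frac{\kappa_1\tanh(J^p)}{y}=\kappa_1(y_0+\epsilon)>1+C\sqrt T .
\]
By \eqref{dJ} and \eqref{dy}, the cost was larger and the gap smaller at time $t-T$, so $g_3>\epsilon$ at that time.
\end{itemize}
Both cases contradict the choice of $t$. Hence $g_1<\delta$ and $g_3<\epsilon$ on $[0,t_e)$, and by \eqref{wall} the solution stays in $\Sigma\subset\Delta_\epsilon$.

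\emph{Existence for all time.} Lemma \ref{lem1} gives $y(t)\geq y(0)e^{-C\sqrt\omega\,t}$. Also $\bm{x}\in N$ and $0<z\leq z_0$. If $t_e$ were finite, the solution would remain in a compact subset of $\Omega$, contrary to maximality. So $t_e=\infty$, which proves (1).

\emph{Convergence.} By Lemma \ref{lem1}, $\dot z=-y\leq-z^p/C$, so $z\to0$. Since $0\leq J(\bm{x})<z$, also $J(\bm{x})\to0$. The only zero of $J$ in the compact set $N$ is $\bm{x}^*$, so $\bm{x}\to\bm{x}^*$. This proves (2).
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem{AP} M.~Abdelgalil and J.~I. Poveda. Initialization-free Lie-bracket extremum seeking. \emph{Systems \& Control Letters}, 191:105881, 2024.

\bibitem{AT} M.~Abdelgalil and H.~Taha. Lie bracket approximation-based extremum seeking with vanishing input oscillations. arXiv:2002.09101, 2020.

\bibitem{Aeyels1998} D.~Aeyels and J.~Peuteman. A new asymptotic stability criterion for nonlinear time-variant differential equations. \emph{IEEE Transactions on Automatic Control}, 43:968--971, 1998.

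\bibitem{Durr2013} H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, and K.~H. Johansson. Lie bracket approximation of extremum seeking systems. \emph{Automatica}, 49(6):1538--1552, 2013.

\bibitem{Fridman2020} E.~Fridman and J.~Zhang. Averaging of linear systems with almost periodic coefficients: A time-delay approach. \emph{Automatica}, 122:109287, 2020.

\bibitem{Grushkovskaya2017} V.~Grushkovskaya, A.~Zuyev, and C.~Ebenbauer. On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties. \emph{Automatica}, 94:151--160, 2018.

\bibitem{Liu1997} W.~Liu. Averaging theorems for highly oscillatory differential equations and iterated Lie brackets. \emph{SIAM Journal on Control and Optimization}, 35(6):1989--2020, 1997.

\bibitem{Pokhrel} S.~Pokhrel and S.~A. Eisa. Control-affine extremum seeking control with attenuating oscillations: A Lie bracket estimation approach. arXiv:2105.03985, 2021.

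\bibitem{Suttner2019} R.~Suttner. Extremum seeking control with an adaptive dither signal. \emph{Automatica}, 101:214--222, 2019.

\bibitem{Suttner2017} R.~Suttner and S.~Dashkovskiy. Exponential stability for extremum seeking control systems. \emph{IFAC-PapersOnLine}, 50(1):15464--15470, 2017.

\bibitem{Zhu2022} Y.~Zhu and E.~Fridman. Extremum seeking via a time-delay approach to averaging. \emph{Automatica}, 135:109965, 2022.
\end{thebibliography}
\end{document}
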